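\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\F{\mathcal F}
\def\D{\mathcal D}
\def\one{\mathbf 1}

\begin{document}

\title{Robust optimal stopping for risk measures governed by BSDEs with jumps and ambiguous delay: maximal inequalities and games without a value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust optimal stopping, at the initial time, for risk measures induced by BSDEs with jumps and delayed generator, when the delay itself is ambiguous. The generators depend on the past of the control processes but not on the value process. Their delay measures belong to a countable set $\D$ of probability measures on $[0,r]$, with $r$ smaller than the horizon, and a scenario switches among finitely many generators. We prove that the characterization of the value by a uniquely solvable reflected BSDE holds, for all data with a small enough Lipschitz constant, if and only if the maximal operator of $\D$ is of weak type $(1,1)$ and $\kappa\Gamma\le1$. Here $\Gamma$ is the norm of this operator on $L^1$, and $-\kappa\in[-1,0]$ is the lower bound on the sensitivity of the generators to jumps. We also construct games without a value. For example, let $\kappa=0$ and let the delay measure be uniform on $n$ equally spaced dates. If $n$ is an unknown power of $2$, the characterization holds whenever the squared Lipschitz constant satisfies $K<1/(4r)$, and this bound cannot be raised. If $n$ is an unknown integer of the form $2^a3^b$, then for every $K>0$ there is a Brownian game with bounded continuous payoff and no value.
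\end{abstract}

\noindent\textbf{MSC}: Primary: 60H10, 60G40; Secondary: 42B25, 91A15, 91G70.\\
\textbf{Keywords}: Backward stochastic differential equations; Delayed generators; Reflected equations; Optimal stopping; Risk measures; Game problems; Maximal inequalities.

\section{Introduction}

The axiomatic theory of risk measures goes back to Artzner et al.\ \cite{ADEH}, and backward stochastic differential equations (BSDEs) provide a large class of dynamic examples \cite{RG}. Optimal stopping for dynamic risk measures was studied by Bayraktar, Karatzas and Yao \cite{BKY} and, with jumps, by Quenez and Sulem \cite{QS}. In \cite{QS} the generator may be ambiguous: one only knows that it belongs to a family $\{f^\delta\}$. Under suitable assumptions, the game between the agent, who stops, and an adversary, who chooses the generator, has a value. This value solves the reflected BSDE driven by the lower envelope $f=\inf_\delta f^\delta$. Recent developments include \cite{ARR}, and \cite{Pe}, where a value is obtained for games with a path-dependent forward state.

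Delong and Imkeller \cite{DI1,DI2} introduced generators which depend on the past of the solution. For the control process $Z$, their Lipschitz condition reads
\begin{equation}\label{intro}
|f(t,Z_t)-f(t,Z'_t)|^2\le K\int|Z(t-s)-Z'(t-s)|^2\,\alpha(ds),
\end{equation}
where $Z_t$ is the path of $Z$ up to time $t$ and the probability measure $\alpha$ describes the delay. They proved existence and uniqueness when $K$ or the horizon $T$ is small. Reflected equations were treated under smallness conditions by Zhou and Ren \cite{ZR} and by Luo and Tangpi \cite{LT}. Cheridito and Nam \cite{CN} gave a contraction theorem for non-reflected equations with general functional generators. Tuo and Aman \cite{TA} carried the robust stopping problem over to delayed generators with jumps. Their Theorem 5.4 identifies the value with the solution of a reflected BSDE. It assumes that the envelope belongs to the family, and so satisfies \eqref{intro} with a single delay measure.

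The aim of this paper is to determine how far that result can be extended. Without delay, the envelope of a uniformly Lipschitz family is again Lipschitz. This is no longer true when each $f^\delta$ has its own delay measure $\alpha_\delta$. Consider
\begin{equation}\label{canon}
f^\alpha(t,Z_t)=-\Big(K\int Z(t-s)^2\,\alpha(ds)\Big)^{1/2},\qquad\alpha\in\D,
\end{equation}
which charges a position for its realized volatility. If the length of the observation window or the sampling frequency is not known, the envelope is $-\sqrt{KM(Z^2)}$, where $Mh=\sup_{\alpha\in\D}\alpha*h$ is the maximal operator of $\D$.

We show that this operator decides the question. We work at time $0$, with generators that do not depend on the value process. The set $\D$ is countable, its elements are carried by $[0,r]$ with $r<T$, and each scenario of the adversary switches predictably among finitely many generators. The sensitivity of the generators to jumps is bounded below by $-\kappa\in[-1,0]$; the usual assumption is $\kappa=1$. Let $\Gamma\in[1,\infty]$ be the norm of $M$ on $L^1$. In \eqref{Lambda} we define a second constant $\Lambda$, which is finite exactly when $M$ is of weak type $(1,1)$. Our results are as follows.
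\begin{itemize}
\item If $K\Lambda^2<1$ and $\kappa\Gamma\le1$, the reflected BSDE has a unique solution, which gives the value of the game (Theorems \ref{exist} and \ref{value}).
\item If $K\Lambda^2>10$, the reflected BSDE can have a continuum of solutions. Under a regularity condition on $\D$, this already happens for $K\Lambda^2>1$. If $\Lambda=\infty$, both existence and uniqueness fail for every $K>0$, for suitable bounded continuous obstacles (Theorem \ref{fail}).
\item If the measures of $\D$ have finite support and the weak type inequality fails in a uniform way, then for every $K>0$ there is a game without a value, even in the absence of jumps (Theorem \ref{hat}).
\item If $\kappa\Gamma>1$, then for every $K>0$ there is a game without a value that involves finitely many generators and a Poisson process of small intensity (Theorem \ref{jump}). For $\kappa=1$, any two distinct delay measures suffice.
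\end{itemize}
For $\kappa=0$ and a window of unknown length at most $r$, the threshold is exactly $K=1/(4r)$, for every horizon $T>r$. It is the same for a window of length $r$ sampled at $2^a$ dates, with $a$ unknown. If the number of dates may be any integer $2^a3^b$, no positive $K$ is small enough.

Several ingredients are classical. We use the $\varepsilon$-optimal stopping times of \cite{QS}, the random translations of Stein \cite{St} and Sawyer \cite{Sa}, and the square-root boundaries of Breiman \cite{Br} and Shepp \cite{Sh}. The example of Theorem \ref{hat} rests on the mechanism behind Tsirelson's equation \cite{Ts,Yor}, in the form of the folklore parity strategy for guessing hats. The dependence of Riemann sums on the arithmetic of the number of nodes is also well known \cite{Je,Ru,DP}. To our knowledge, the link between these phenomena and robust stopping is new.

Section 2 formulates the problem and proves a comparison principle. Section 3 deals with the reflected equation, and Section 4 with the game. Section 5 treats windows, sampling dates and pure lags.

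\section{Formulation of the problem}

\subsection{BSDEs with jumps and ambiguous delay}

Fix $0<r<T$. Let $W$ be a real Brownian motion and $N$ an independent Poisson random measure on $[0,T]\times E$ with intensity $dt\,m(de)$. The measure $m$ is $\sigma$-finite and may be zero. Let $\tilde N$ be the compensated measure and $(\F_t)$ the augmented filtration of $W$ and $N$. We use the following spaces.
\begin{itemize}
\item $\mathcal S^2$ consists of the adapted rcll processes $Y$ with $\E\sup_t|Y(t)|^2<\infty$.
\item $\mathcal K^2$ consists of the predictable nondecreasing $A\in\mathcal S^2$ with $A(0)=0$.
\item $\mathcal H^2$ consists of the predictable processes $V=(Z,U)$ with values in $\R\times L^2(m)$ such that $\|V\|^2=\E\int_0^T|V|^2dt<\infty$, where $|V|^2=Z^2+\|U\|_m^2$.
\item $\mathcal L$ consists of the predictable processes $\phi$ with $\|\phi\|_{\mathcal L}=\|\int_0^T|\phi|\,dt\|_2<\infty$.
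\end{itemize}
For $V\in\mathcal H^2$ we set $|V|_+^2=Z^2+\|U^+\|_m^2$ and
\[
I_t(V)=\int_0^tZ(s)\,dW(s)+\int_0^t\!\int_EU(s,e)\,\tilde N(ds,de).
\]
Let $\D$ be a nonempty, at most countable set of probability measures on $[0,r]$. We write $\alpha*h(t)=\int h(t-s)\,\alpha(ds)$. Functions on $[0,T]$ are extended by zero.

A \emph{generator} $g$ assigns to each $V\in\mathcal H^2$ a predictable process $g(V)=(g(t,V_t))_{t\le T}$. Inequalities between such processes hold $dt\otimes d\P$-almost everywhere. Let $K>0$ and $\kappa\in[0,1]$. A \emph{$(K,\kappa)$-family} is an at most countable family of generators $\{f^\delta,\ \delta\in\mathcal A\}$, with delay measures $\alpha_\delta\in\D$ that need not be distinct, satisfying the following assumptions.
\begin{description}
\item[(A1)] $\E\int_0^T\sup_\delta|f^\delta(t,0)|^2dt<\infty$.
\item[(A2)] $|f^\delta(V)-f^\delta(V')|^2\le K\,\alpha_\delta*|V-V'|^2$ for all $\delta,V,V'$.
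\item[(A3)] There is $\varphi\in L^2(m)$ with $0\le\varphi\le\kappa$ such that, for all $\delta$, $Z$ and $U\ge U'$,
\[
f^\delta(Z,U)-f^\delta(Z,U')\ge-\alpha_\delta*\langle\varphi,U-U'\rangle_m .
\]
\end{description}
With $\kappa=1$, (A3) corresponds to the condition $\theta\ge-1$ of \cite{QS,TA}. With $\kappa=0$ it says that the generators are nondecreasing in $U$, which is automatic if there are no jumps.

A \emph{scenario} is a predictable process $\pi$ with values in a finite subset of $\mathcal A$, and $f^\pi(t,\cdot)=f^{\pi(t)}(t,\cdot)$. Finiteness ensures that $f^\pi$ again satisfies a condition of the form (A2), for some constant and some delay measure. Given a position $\psi\in\mathcal S^2$ and a stopping time $\tau\le T$, consider the BSDE
\begin{equation}\label{bsde}
X(t)=\psi(\tau)+\int_t^T\one_{\{s\le\tau\}}f^\pi(s,V_s)\,ds-I_T(V)+I_t(V)
\end{equation}
in $\mathcal S^2\times\mathcal H^2$. When it has a unique solution we denote its first component by $X^{\pi,\tau}$. The risk of $\psi(\tau)$ in the scenario $\pi$ is then $-X^{\pi,\tau}(0)$. The lower and upper values of the game are
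\[
\underline v=\sup_\tau\inf_\pi X^{\pi,\tau}(0)\ \le\ \overline v=\inf_\pi\sup_\tau X^{\pi,\tau}(0),
\]
and $-\underline v$ is the minimal worst-case risk. It is convenient to write
\[
\Xi^g_t(x,V)=x-\int_0^tg(s,V_s)\,ds+I_t(V).
\]
In \eqref{bsde} the variable $I_T(V)$ is $\F_\tau$-measurable. Hence $V$ vanishes after $\tau$, and $\Xi^{f^\pi}_\tau(X(0),V)=\psi(\tau)$.

\begin{definition}
A solution of the reflected BSDE $(g,\psi)$ is a triple $(Y,V,A)\in\mathcal S^2\times\mathcal H^2\times\mathcal K^2$ such that, almost surely, $\int_0^T|g(V)|\,dt<\infty$ and
\begin{gather*}
Y(t)=\psi(T)+\int_t^Tg(s,V_s)\,ds+A(T)-A(t)-I_T(V)+I_t(V),\qquad 0\le t\le T,\\
Y\ge\psi,\qquad\int_0^T(Y(t-)-\psi(t-))\,dA(t)=0 .
\end{gather*}
\end{definition}

For a solution and $\varepsilon>0$, let $\tau_t^\varepsilon=\inf\{s\ge t:Y(s)\le\psi(s)+\varepsilon\}$. Right continuity and the Skorokhod condition give, as in \cite{QS},
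\begin{equation}\label{eps}
Y(\tau^\varepsilon_t)\le\psi(\tau^\varepsilon_t)+\varepsilon,\qquad A(\tau_t^\varepsilon)=A(t).
\end{equation}

\subsection{The maximal operator of the delays}

For $h\ge0$ on $\R$, set $Mh=\sup_{\alpha\in\D}\alpha*h$. This operator is causal: $Mh=M(h\one_{(-\infty,s]})$ on $(-\infty,s]$. It is \emph{of weak type $(1,1)$} if there is a constant $C_0$ such that $|\{Mh>u\}|\le C_0\|h\|_1/u$ for all $h\ge0$ and $u>0$. Integrating $\min(|B|,C_0\|h\|_1/u^2)$ over $u>0$ then gives Kolmogorov's inequality
\begin{equation}\label{kol}
\int_B\sqrt{Mh}\,dt\le2\sqrt{C_0\,|B|\,\|h\|_1}.
\end{equation}
We set $\Gamma=\sup\{\|Mh\|_1:h\ge0,\ \|h\|_1=1\}$, with the convention that $\kappa\Gamma=0$ if $\kappa=0$. We also set $G(z)=\int_0^T\sqrt{M(z^2)}\,dt$ and
\begin{equation}\label{Lambda}
\Lambda_\eta=\sup\{G(z):\|z\|_2\le1,\ z=0\text{ outside }[0,\eta]\},\qquad\Lambda=\lim_{\eta\downarrow0}\Lambda_\eta .
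\end{equation}
The functional $G$ is subadditive, homogeneous and nondecreasing in $|z|$, and it is continuous along increasing sequences. It is invariant under translations that keep the support in $[0,T-r]$, and $\Lambda$ does not depend on $T>r$. If $J_1,\dots,J_n$ is a partition of $(0,T]$ into intervals of length $\eta$, then
\begin{equation}\label{blocks}
G(z)\le\Lambda_\eta\sum_{i=1}^n\|z\one_{J_i}\|_2 .
\end{equation}
In particular, $\Lambda<\infty$ implies $\Lambda_T<\infty$.

If $\D$ is finite, the Cauchy--Schwarz inequality gives $\Lambda^2\le T\,\#\D$. If moreover its elements are carried by a common set of $k$ points, then $G(z)\le k\|z\|_1$. Therefore
\begin{equation}\label{zero}
\Lambda=0\quad\text{for a finite set of finitely supported measures.}
\end{equation}

\begin{proposition}\label{weak}
We have $\Lambda<\infty$ if and only if $M$ is of weak type $(1,1)$.
\end{proposition}

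\begin{proof}
Sufficiency follows from \eqref{kol}. For necessity we follow \cite{St,Sa}. Fix $\ell>0$ with $3\ell\le T-r$. Let $h\ge0$ be supported in $[0,\ell]$, let $J$ be an interval of length $\ell$, and suppose that $B=J\cap\{Mh>1\}$ has positive measure.

Take $n=\lceil2\ell/|B|\rceil\le3\ell/|B|$ independent uniform points $s_i$ in $[0,2\ell]$. Each point of $J+\ell$ lies in $\bigcup_i(B+s_i)$ with probability $1-(1-|B|/(2\ell))^n\ge1/2$. So for some choice of the $s_i$, the function $H=\sum_ih(\cdot-s_i)$ satisfies $|\{MH>1\}|\ge\ell/2$. As $H$ is supported in $[0,3\ell]$, we get $\ell/2\le\Lambda_{3\ell}\sqrt{n\|h\|_1}$. Hence $|B|\le12\Lambda_{3\ell}^2\|h\|_1/\ell$.

The support of $Mh$ is covered by at most $r/\ell+2$ intervals $J$. By homogeneity and translation, the weak type inequality therefore holds for all $h$ supported in an interval of length $\ell$. A general $h$ is a sum of such pieces with disjoint supports, and at most $r/\ell+2$ of them contribute to $Mh$ at any point.
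\end{proof}

The next two properties will be checked on examples in Section 5.

\begin{definition}
(i) $\D$ is \emph{regular} if $\Lambda<\infty$ and, for all $c<\Lambda$ and $\varepsilon,\eta>0$, there is $z$ supported in $[0,\eta]$ with $\|z\|_2=1$ such that
\[
G(z\one_{[0,s]})\ge c\,\|z\one_{[0,s]}\|_2\quad\text{whenever }\|z\one_{[0,s]}\|_2^2\ge\varepsilon .
\]
(ii) $\D$ is \emph{sweeping} if there is $\beta>0$ such that, for every $\eta>0$, some $h\ge0$ supported in $[0,\eta]$ satisfies $\|h\|_1\le\eta$ and $|\{Mh>1\}|>\beta$.
\end{definition}

A sweeping set has $\Lambda=\infty$.

\subsection{A comparison principle}

In this subsection we assume $K\Lambda^2<1$ and fix $\gamma\in L^2(m)$ with $0\le\gamma\le1$.

\begin{definition}
A generator $g$ is \emph{tame} if $g(0)\in\mathcal L$ and, for all $V,V'\in\mathcal H^2$,
\begin{equation}\label{T1}
|g(V)-g(V')|\le\sqrt{KM(|V-V'|^2)}
\end{equation}
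and, almost surely for all $s\le T$,
\begin{equation}\label{T2}
\int_0^s(g(V)-g(V'))\,dt\le\int_0^s\Big(\sqrt{KM(|V-V'|_+^2)}+\langle\gamma,(U-U')^-\rangle_m\Big)dt .
\end{equation}
\end{definition}

If $g$ is tame, so are $g\one_{[0,\tau]}$ for a stopping time $\tau$, and $sg$ for $s\in[0,1]$.

\begin{remark}\label{tame}
Consider a $(K,\kappa)$-family with $\kappa\Gamma\le1$. Passing through $(Z',U\wedge U')$ and using (A2) and (A3), we obtain for every $\delta$
\[
f^\delta(V)-f^\delta(V')\le\sqrt{KM(|V-V'|^2_+)}+M\langle\varphi,(U-U')^-\rangle_m .
\]
By causality, $\int_0^sMh\,dt\le\Gamma\int_0^sh\,dt$. Hence all the generators $f^\pi$, and the envelope $f=\inf_\delta f^\delta$, are tame with the same $\gamma=\Gamma\varphi$ (with $\gamma=0$ if $\kappa=0$).
\end{remark}

Choose $n$ so large that the numbers
\[
\eta=T/n,\qquad c=\sqrt K\Lambda_\eta,\qquad b=\exp(\eta\|\gamma\|_m^2/2)
\]
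satisfy $bc<1$. Put $t_j=j\eta$, $J_j=(t_{j-1},t_j]$ and $C=b^n(1-b^2c^2)^{-n/2}$.

\begin{proposition}\label{comp}
Let $g$ be tame, and let $V,V'\in\mathcal H^2$ coincide on $[0,t_j]$. For $x\in L^2(\F_{t_j})$ and a stopping time $\tau$ with values in $[t_j,T]$,
\begin{equation}\label{key}
\|x^+\|_2\le C\,\Big\|\Big(x+I_\tau(V-V')-\int_0^\tau(g(V)-g(V'))\,dt\Big)^+\Big\|_2 .
\end{equation}
In particular, for all $x,x'\in\R$, all $V,V'\in\mathcal H^2$ and all stopping times $\tau\le T$,
\begin{equation}\label{comp0}
x-x'\le C\,\big\|\big(\Xi^g_\tau(x,V)-\Xi^g_\tau(x',V')\big)^+\big\|_2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\bar V=(\bar Z,\bar U)=(V-V')\one_{[0,\tau]}$ and $x_j=x$. For $i>j$ and $t\in[t_{i-1},t_i]$, define successively
\begin{gather*}
X_i(t)=x_{i-1}+I_t(\bar V)-I_{t_{i-1}}(\bar V)-\int_{t_{i-1}}^t\langle\gamma,\bar U^-\rangle_m\,ds,\\
Q_i(t)=\int_{t_{i-1}}^t|\bar V|_+^2\,ds,\qquad x_i=X_i(t_i)-c\sqrt{Q_i(t_i)} .
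\end{gather*}
By \eqref{T2}, causality and \eqref{blocks}, $x_n$ is at most the variable whose positive part appears on the right of \eqref{key}. It is therefore enough to prove
\begin{equation}\label{step}
\sqrt{1-b^2c^2}\;\|x_{i-1}^+\|_2\le b\,\|x_i^+\|_2 .
\end{equation}
Let $\sigma$ be the first $t\in[t_{i-1},t_i]$ with $X_i(t)\le c\sqrt{Q_i(t)}$, and let $\sigma=t_i$ if there is none. Then $X_i>0$ on $[t_{i-1},\sigma)$, and $X_i(\sigma)^+\le c\sqrt{Q_i(\sigma)}+x_i^+$.

For $y\ge0$, $u\in\R$ and $a\in[0,1]$ we have
\[
((y+u)^+)^2-y^2-2yu-2ayu^-\ge(u^+)^2-a^2y^2 .
\]
Indeed, this is clear for $u\ge0$. For $-y\le u<0$ it reads $(|u|-ay)^2\ge0$. For $u\le-y$ the left side is nondecreasing in $|u|$, because $a\le1$.

By It\^o's formula and this inequality with $a=\gamma(e)$, the drift of $(X_i^+)^2$ up to time $\sigma$ is at least $|\bar V|_+^2-\|\gamma\|_m^2(X_i^+)^2$. Its local martingale part is a martingale, since $\sup|X_i|\in L^2$ and $\bar V\in\mathcal H^2$. Multiply $(X_i^+)^2$ by $\exp(\|\gamma\|_m^2(t-t_{i-1}))$ and take expectations at time $\sigma$. With $q^2=\E Q_i(\sigma)$, we get
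\[
\big(\|x_{i-1}^+\|_2^2+q^2\big)^{1/2}\le b\,\|X_i(\sigma)^+\|_2\le bc\,q+b\,\|x_i^+\|_2 .
\]
By the Cauchy--Schwarz inequality, the left side is at least $\sqrt{1-b^2c^2}\,\|x_{i-1}^+\|_2+bc\,q$. This proves \eqref{step}.
\end{proof}

\section{Reflected BSDEs with jumps and ambiguous delay}

\subsection{Existence and uniqueness}

We use the following known fact: for every $\psi\in\mathcal S^2$, the reflected BSDE $(0,\psi)$ has a unique solution \cite[Section 3.1]{QS}. Applying it to the obstacle $\psi+\int_0^\cdot\phi\,ds$, we see that the same holds for any generator $\phi\in\mathcal L$ that does not depend on $V$.

\begin{theorem}\label{exist}
Assume $K\Lambda^2<1$ and let $g$ be tame. For every $\psi\in\mathcal S^2$, the reflected BSDE $(g,\psi)$ has a unique solution. The non-reflected BSDE with generator $g$ has a unique solution for every terminal value in $L^2(\F_T)$.
\end{theorem}

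\begin{proof}
We keep the notation of Subsection 2.3. For $i=1,2$, let $(Y^i,V^i,A^i)$ solve the reflected BSDE $(g+\phi^i,\psi)$, where $\phi^i\in\mathcal L$. A bar denotes the difference between the first and the second object, and $\zeta=\int_0^T|\bar\phi|\,dt$. We first show that
\begin{equation}\label{apriori}
\|\bar V\|\le C'\|\zeta\|_2,
\end{equation}
where $C'$ depends only on $n$, $b$ and $c$.

\emph{Step 1: a bound for $\bar Y(t_j)$.} The variable
\[
R_j=\int_{t_j}^T\sqrt{KM(|\bar V|^2\one_{[0,t_j]})}\,dt
\]
belongs to $L^2(\F_{t_j})$. Let $\hat V$ be equal to $V^2$ on $[0,t_j]$ and to $V^1$ afterwards. By \eqref{T1}, $g(\hat V)=g(V^2)$ on $[0,t_j]$, and $\int_{t_j}^T|g(V^1)-g(\hat V)|\,dt\le R_j$.

Let $\tau=\tau^\varepsilon_{t_j}$ be the stopping time attached to $Y^1$. By \eqref{eps}, $\bar Y(\tau)\le\varepsilon$ and $A^1(\tau)=A^1(t_j)$. Subtracting the two equations on $[t_j,\tau]$ gives
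\[
\bar Y(t_j)-R_j+I_\tau(\hat V-V^2)-\int_0^\tau(g(\hat V)-g(V^2))\,dt\le\zeta+\varepsilon .
\]
Apply \eqref{key} and let $\varepsilon\to0$. Exchanging the two solutions and adding, we get
\begin{equation}\label{Ybound}
\|(|\bar Y(t_j)|-R_j)^+\|_2\le2C\|\zeta\|_2 .
\end{equation}

\emph{Step 2: a bound for $\bar V$ on $J_j$.} For $t\in J_j$, let $D(t)=\int_{t_{j-1}}^t|g(V^1)-g(V^2)+\bar\phi|\,ds$. Stop at $\tau_t^\varepsilon\wedge t_j$, for each of the two solutions in turn, and let $\varepsilon\to0$. By \eqref{eps},
\[
|\bar Y(t)|\le\E\big[\,|\bar Y(t_j)|+D(t_j)-D(t)\,\big|\,\F_t\big].
\]
Now apply It\^o's formula to $\bar Y^2$. The Skorokhod conditions give $\bar Y(t-)\,d\bar A(t)\le0$. The predictable process $\bar A$ has no common jump with $I(\bar V)$. Hence
\[
q_j^2:=\E\int_{J_j}|\bar V|^2dt\le\E\,\bar Y(t_j)^2+2\,\E\int_{J_j}|\bar Y|\,dD\le\E\big(|\bar Y(t_j)|+D(t_j)\big)^2 .
\]
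By \eqref{T1} and causality, $R_j+D(t_j)\le\zeta+\sqrt K\,G(|\bar V|\one_{[0,t_j]})$. Together with \eqref{blocks} and \eqref{Ybound}, this yields
\[
q_j\le(2C+1)\|\zeta\|_2+c\,(q_1+\dots+q_j).
\]
Since $c<1$, induction on $j$ proves \eqref{apriori}. Taking $\phi^1=\phi^2$ shows that $V$ is unique. Then $(Y,A)$ is unique by the fact recalled above.

\emph{Step 3: existence.} We use the method of continuation. Suppose that, for some $s\in[0,1)$, the equation $(sg+\phi,\psi)$ is solvable for all $\phi\in\mathcal L$. This holds for $s=0$. For $s'\in(s,1]$, map $V'\in\mathcal H^2$ to the control process of the solution with generator $sg+[\phi+(s'-s)g(V')]$. By \eqref{T1} and \eqref{blocks}, $g$ is Lipschitz from $\mathcal H^2$ to $\mathcal L$ with constant $c\sqrt n$. By \eqref{apriori}, applied to $sg$, our map is a contraction when $(s'-s)C'c\sqrt n<1$. Its fixed point solves $(s'g+\phi,\psi)$. Finitely many such steps reach $s'=1$.

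The proof for the non-reflected equation is the same. One takes $A^i=0$, replaces $\tau^\varepsilon_t$ by $T$, and starts from the martingale representation theorem.
\end{proof}

\subsection{Failure of existence and uniqueness}

The generators \eqref{canon} form a $(K,0)$-family, with envelope $f(V)=-\sqrt{KM(Z^2)}$.

\begin{theorem}\label{fail}
Let $f$ be this envelope, and let the jump measure $m$ be arbitrary.
\begin{itemize}
\item[(i)] Suppose that $K\Lambda^2>10$, or that $\D$ is regular and $K\Lambda^2>1$. Then there is a continuous $\psi\in\mathcal S^2$ such that, for every $y\in[-1,0]$, the reflected BSDE $(f,\psi)$ has a solution with $Y(0)=y$.
\item[(ii)] Suppose that $\Lambda=\infty$ and $K>0$. Then the obstacle and the processes $Y$ in (i) can be chosen bounded. There is also a bounded continuous obstacle for which the equation has no solution.
\end{itemize}
\end{theorem}

\begin{proof}
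\emph{Step 1: reduction to a sequence of trials.} Let $J_1,J_2,\dots$ be consecutive disjoint intervals in $[0,T-r]$, ordered from left to right. A \emph{trial} on $J_k$ is a process $H_k=z_k\one_{[0,\sigma_k]}$. Here $z_k$ is deterministic and supported in $J_k$, and $\sigma_k$ is a stopping time that depends only on the increments of $W$ on $J_k$. Put $\xi_k=1+\int H_k\,dW$. The trial \emph{fails} on the event $F_k=\{\xi_k>\sqrt K\,G(H_k)\}$. Suppose that
\begin{equation}\label{trial}
\sup_k\E[\xi_k^2\one_{F_k}]\le\rho<1,\qquad\sup_k\big(\|z_k\|_2+G(z_k)\big)<\infty .
\end{equation}
Define
\[
x_0=1,\qquad x_k=x_{k-1}\xi_k\one_{F_k},\qquad H=\sum_{k\ge1}x_{k-1}H_k,\qquad X=1+\int_0^\cdot H\,dW .
\]
We have $x_k\ge0$ and, by independence, $\E x_k^2\le\rho^k$. Hence $(H,0)\in\mathcal H^2$, $G(H)\in L^2$, and $x_k\to0$ almost surely. If all trials fail, then $X(T)=\lim x_k=0$. If $k$ is the first trial that does not fail, then
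\[
X(T)=x_{k-1}\xi_k\le\sqrt K\,G(x_{k-1}H_k)\le\sqrt K\,G(H).
\]
So the continuous process $S(t)=X(t)-\int_0^t\sqrt{KM(H^2)}\,ds$ starts at $1$ and has a first zero $\tau\le T$. Set
\[
\psi(t)=-S(t\wedge\tau),\qquad Z=-H\one_{[0,\tau]},\qquad A(t)=\int_0^t\one_{\{s>\tau\}}\sqrt{KM(Z^2)}\,ds .
\]
By causality, $d\psi=-f(Z,0)\,dt-dA+Z\,dW$. Moreover $\psi\le0$, $\psi(0)=-1$, $\psi(T)=0$, and $A$ increases only where $\psi=0$. Since $f$ is positively homogeneous, $(u\psi,(uZ,0),uA)$ solves the reflected BSDE $(f,\psi)$ for every $u\in[0,1]$. It remains to find trials that satisfy \eqref{trial}.

\emph{Step 2: the case $K\Lambda^2>10$.} Choose $a>0$ with $10<a^2<K\Lambda^2$. By \eqref{Lambda}, truncation and scaling, each $J_k$ carries a bounded $z_k$ with $\|z_k\|_2\le1$ and $\sqrt KG(z_k)=a$. Take $H_k=z_k$. Then $\xi_k$ is Gaussian with mean $1$ and variance at most $1$. Therefore $\E[\xi_k^2\one_{F_k}]\le\E\xi_k^4/a^2\le10/a^2<1$.

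\emph{Step 3: the regular case.} Choose $c<\Lambda$ with $a=c\sqrt K>1$. For a Brownian motion $B$, let $\theta=\inf\{q:1+B(q)=a\sqrt q\}$. For every $l>0$,
\[
1+\E[\theta\wedge l]=\E(1+B(\theta\wedge l))^2\ge a^2\,\E[\theta\wedge l].
\]
Hence $\E\theta<\infty$ and $\sup_{q\le\theta}|B(q)|\in L^2$. Fix $l\ge1$ with $\E[(1+B(l))^2\one_{\{\theta>l\}}]\le1/4$, and put $\varepsilon=1/(4a^2l)$.

Let $z_k$ be $\sqrt l$ times the function given by regularity, translated into $J_k$. Then $G(z_k)\le\sqrt l\,\Lambda_T$. In the clock $q=\int_0^tz_k^2\,ds\in[0,l]$, the process $\int_0^tz_k\,dW$ is a Brownian motion. We stop the trial when this clock reaches $\theta\wedge l$. If $\varepsilon l\le\theta\le l$, then $\sqrt KG(H_k)\ge a\sqrt\theta=\xi_k$, so the trial does not fail. If $\theta<\varepsilon l$, then $\xi_k^2\le1/4$. Thus \eqref{trial} holds with $\rho=1/2$. This proves (i).

\emph{Step 4: bounded solutions when $\Lambda=\infty$.} Choose $z_k$ with $\sqrt KG(z_k)=2$ and $\|z_k\|_2^2\le4^{-k}/8$. Stop the trial when $|\int_0^tz_k\,dW|$ reaches $2^{-k}$. The trial can fail only if this level is reached, which has probability at most $1/8$. As $|\xi_k|\le2$, \eqref{trial} holds with $\rho=1/2$. Also $X\le\prod_k(1+2^{-k})<3$, so $-3\le\psi\le0$.

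\emph{Step 5: non-existence when $\Lambda=\infty$.} Choose $z_k$ with $\|z_k\|_2\le2^{-k}$ and $G(z_k)\ge k$. Then $z=\sum_k|z_k|$ is in $L^2(0,T)$ and $G(z)=\infty$. Let $\psi$ be the martingale $\int_0^\cdot z\,dW$, stopped when it leaves $(-1,1)$.

Suppose that $(Y,V,A)$ is a solution. Since $f\le0$, \eqref{eps} gives $Y(t)\le\E[\psi(\tau_t^\varepsilon)\mid\F_t]+\varepsilon=\psi(t)+\varepsilon$. So $Y=\psi$, and uniqueness of the canonical decomposition gives $I(V)=\psi$. With positive probability the martingale is never stopped. On that event $Z=z$ and $\int_0^T|f(V)|\,dt=\sqrt KG(z)=\infty$, a contradiction.
\end{proof}

\section{Robust optimal stopping problem with ambiguous delay}

\subsection{Characterization of the value}

\begin{theorem}\label{value}
Assume $K\Lambda^2<1$ and $\kappa\Gamma\le1$. Consider a $(K,\kappa)$-family with envelope $f$, and $\psi\in\mathcal S^2$. Then all the equations \eqref{bsde} are uniquely solvable, the reflected BSDE $(f,\psi)$ has a unique solution $(Y,V,A)$, and
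\[
\underline v=\overline v=Y(0).
\]
\end{theorem}

\begin{proof}
Unique solvability follows from Remark \ref{tame} and Theorem \ref{exist}. Note that \eqref{comp0} holds for all the $f^\pi$ with the same constant $C$.

Let $\tau=\tau_0^\varepsilon$. For every scenario, $f^\pi\ge f$ and \eqref{eps} give
\[
\Xi_\tau^{f^\pi}(Y(0),V)\le\Xi^f_\tau(Y(0),V)=Y(\tau)\le\psi(\tau)+\varepsilon .
\]
By \eqref{comp0}, $Y(0)\le X^{\pi,\tau}(0)+C\varepsilon$. Hence $Y(0)\le\underline v$.

Next, enumerate $\mathcal A$, and let $\pi_k(t)$ be the first minimizer of $f^\delta(t,V_t)$ among the first $k$ indices. By dominated convergence, $\zeta_k=\int_0^T(f^{\pi_k}(V)-f(V))\,dt$ tends to $0$ in $L^2$. For every stopping time $\tau\le T$,
\[
\psi(\tau)\le Y(\tau)\le\Xi_\tau^f(Y(0),V)\le\Xi_\tau^{f^{\pi_k}}(Y(0),V)+\zeta_k .
\]
By \eqref{comp0}, $\sup_\tau X^{\pi_k,\tau}(0)\le Y(0)+C\|\zeta_k\|_2$. Hence $\overline v\le Y(0)$.
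\end{proof}

\subsection{A Brownian game without a value}

Theorem \ref{fail} leaves open whether the game keeps a value when the reflected equation breaks down. In general it does not.

\begin{theorem}\label{hat}
Suppose that $\D$ is sweeping and consists of finitely supported measures. Let $m$ be arbitrary, possibly zero. For every $K>0$ and $\varepsilon\in(0,1/2)$, there exist a $(K,0)$-family of uniformly bounded generators that do not depend on $U$, and a continuous adapted process $\psi$ with values in $[0,3]$, such that all the equations \eqref{bsde} are uniquely solvable and
\[
\underline v\le\varepsilon,\qquad\overline v\ge\tfrac12 .
\]
\end{theorem}

The idea is as follows. On each of infinitely many intervals accumulating at $0$, the process $Z$ records a guess of a sign that is revealed later. An agent who does not stop earns a reward, but the adversary may then check old guesses and penalize wrong ones. Any finite number of guesses can be made right simultaneously on an event of probability $1/2$, and the agent can continue on that event alone. On any fixed event, however, a sufficiently early guess is wrong about half of the time.

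\begin{proof}
\emph{Step 1: the data.} Let $\beta$ be the sweeping constant and $L=2/\beta$. Choose $0<s_0<\min(\beta/2,T-r)$. Put $t^*=s_0+r$ and, for $j\ge0$,
\[
s_j=2^{-j}s_0,\quad J_j=(s_{j+1},s_j],\quad\nu_j=\operatorname{sgn}(W(s_j)-W(s_{j+1})),\quad p_j=\nu_0\nu_1\cdots\nu_j .
\]
Since $\D$ is sweeping, for each $j\ge1$ there are a function $z_j$ supported in $J_j$, with $\|z_j\|_2\le\varepsilon2^{-j-2}$, and a finite set $\D_j\subset\D$, such that the sets
\[
B_{j,\alpha}=\{t>s_0:K\,\alpha*z_j^2(t)\ge L^2\},\qquad B_j=\bigcup_{\alpha\in\D_j}B_{j,\alpha}\subset(s_0,t^*]
\]
satisfy $|B_j|\ge\beta/2$. Indeed, one can take for $z_j^2$ a translate of $L^2h/K$, with $h$ as in the definition and $\eta$ small.

Let $\chi$ be the projection of $\R$ onto $[-1,1]$. For $j\ge1$ and $\alpha\in\D_j$, define
\[
f^{j,\alpha}(t,V_t)=-L\,\one_{B_{j,\alpha}}(t)\left[1-p_j\,\chi\!\left(\frac{\alpha*(z_jZ)(t)}{\alpha*z_j^2(t)}\right)\right].
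\]
These processes are predictable, because $p_j$ is $\F_{s_0}$-measurable, and they take values in $[-2L,0]$. On $B_{j,\alpha}$, the Cauchy--Schwarz inequality gives
\[
L\,\frac{|\alpha*(z_j(Z-Z'))|}{\alpha*z_j^2}\le L\left(\frac{\alpha*(Z-Z')^2}{\alpha*z_j^2}\right)^{1/2}\le\sqrt{K\,\alpha*(Z-Z')^2}.
\]
So we have a $(K,0)$-family. A scenario involves only a finite subset of $\D$, whose constant $\Lambda$ vanishes by \eqref{zero}. Hence Theorem \ref{exist} and inequality \eqref{comp0} apply to each $f^\pi$, with a constant that depends on $\pi$.

Let $S(t)=\sum_{j\ge1}|\int_0^tz_j\,dW|$. By Doob's inequality, the series converges uniformly almost surely, and $\E\sup_tS(t)\le\varepsilon/2$. The process $S$ is continuous, and constant after $s_1$. We set
\[
\psi(t)=2\min(S(t),1)+\frac{(t-t^*)^+}{T-t^*}.
\]

\emph{Step 2: the upper value.} Fix a scenario $\pi$, and choose $n\ge1$ so that $\pi$ uses only indices $j\le n$. Put
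\[
Z=\nu_{j+1}\cdots\nu_n\,z_j\quad\text{on }J_j,\qquad1\le j\le n,
\]
where an empty product equals $1$. This is predictable, since $J_{j+1},\dots,J_n$ precede $J_j$. On $J_0$, choose $Z$ so that $\int_{J_0}Z\,dW=p_n/2$. This is possible because $p_n$ is $\nu_0$ times an $\F_{s_1}$-measurable sign. Let $Z=0$ elsewhere and $V=(Z,0)$.

For $j\le n$, the argument of $\chi$ in $f^{j,\alpha}(V)$ equals $\nu_{j+1}\cdots\nu_n$. So the square bracket equals $1-p_n$, and $f^\pi(V)$ vanishes identically on $\{p_n=1\}$.

Let $\sigma=\inf\{t:S(t)\ge1\}$, so that either $\sigma\le s_1$ or $\sigma=\infty$. Define the stopping time
\[
\tau=\begin{cases}\sigma&\text{if }\sigma\le s_1,\\ s_0&\text{if }\sigma=\infty\text{ and }p_n=-1,\\ T&\text{if }\sigma=\infty\text{ and }p_n=1.\end{cases}
\]
In all three cases $f^\pi(V)=0$ on $[0,\tau]$. In the first case, $\frac12+I_\tau(V)\le\frac32\le\psi(\tau)$. In the other two, $\frac12+I_\tau(V)\le S(\tau)+\frac12(1+p_n)\le\psi(\tau)$. Thus $\Xi^{f^\pi}_\tau(\frac12,V)\le\psi(\tau)$, and \eqref{comp0} gives $X^{\pi,\tau}(0)\ge\frac12$. Hence $\overline v\ge\frac12$.

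\emph{Step 3: the lower value.} Fix a stopping time $\tau$, and let $F=\{\tau>t^*\}$. Then $\E\psi(\tau)\le\varepsilon+\P(F)$. For $j\ge1$, let $\pi_j(t)=(j,\alpha(t))$ be a deterministic scenario with $t\in B_{j,\alpha(t)}$ for all $t\in B_j$.

Consider the solution of \eqref{bsde} for $(\pi_j,\tau)$, and denote by $\chi_t$ the value of the factor $\chi(\cdots)$ at time $t\in B_j$. It is bounded by $1$. It is also $\F_{s_j}$-measurable, because $z_j$ is supported in $J_j$. Take expectations in \eqref{bsde}. Since the generator is nonpositive and $L|B_j|\ge1$,
\begin{align*}
X^{\pi_j,\tau}(0)&\le\varepsilon+\P(F)-L\int_{B_j}\E[\one_F(1-p_j\chi_t)]\,dt\\
&\le\varepsilon+LT\,\big\|\E[\one_Fp_j\mid\F_{s_j}]\big\|_1 .
\end{align*}
We claim that $\E[\zeta p_j\mid\F_{s_j}]\to0$ in $L^1$ for every $\zeta\in L^1(\F_T)$. Suppose first that $\zeta$ depends only on the increments of $W$ and $N$ after $s_k$, and let $j>k$. The centered sign $\nu_k$ is independent of the $\sigma$-field generated by $\zeta$, $\F_{s_j}$ and the other signs. So the conditional expectation is zero. Such variables $\zeta$ are dense in $L^1(\F_T)$ by martingale convergence, and the maps $\zeta\mapsto\E[\zeta p_j\mid\F_{s_j}]$ are contractions. This proves the claim. Letting $j\to\infty$ gives $\inf_\pi X^{\pi,\tau}(0)\le\varepsilon$.
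\end{proof}

\subsection{A game with jumps and without a value}

\begin{theorem}\label{jump}
Let $K>0$ and $\kappa\in(0,1]$, and suppose that $\kappa\Gamma>1$. Let $N$ be a Poisson process with sufficiently small intensity $\lambda>0$. Then there exist a finite $(K,\kappa)$-family and $\psi\in\mathcal S^2$ such that all the equations \eqref{bsde} are uniquely solvable and $\underline v\le0<\overline v$.
\end{theorem}

\begin{proof}
Here $U$ is real valued and $\|U\|_m^2=\lambda U^2$.

\emph{Step 1: the data.} Fix $\eta>0$ with $t^*=\eta+r<T$. By sublinearity and translation invariance, the supremum defining $\Gamma$ may be restricted to functions supported in $[0,\eta]$. So there are such a function $h\ge0$ and a finite set $\D'\subset\D$ with $\kappa\|\max_{\alpha\in\D'}\alpha*h\|_1>\|h\|_1$. Let $a(t)\in\D'$ be a Borel selection of the maximum, and put $Pu(t)=(a(t)*u)(t)$.

The functional $u\mapsto\int_0^TPu\,dt$ is positive and bounded on $L^1(0,\eta)$. It therefore equals $\int_0^\eta uw\,ds$ for some bounded $w\ge0$. Since $\kappa\int hw>\int h$, there is $\varepsilon\in(0,1]$ such that
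\[
B=\{s\in[0,\eta]:\kappa w(s)\ge1+\varepsilon\}
\]
has positive measure. None of these objects depends on $\lambda$.

Put $\Theta U=\lambda P(\one_BU/w)$ and $\ell=P(\one_B/w)$. Then $0\le\ell\le1/(1+\varepsilon)$, $\ell$ vanishes after $t^*$, and $\int_0^T\ell\,dt=|B|$. By causality,
\begin{equation}\label{Theta}
\int_0^s\Theta U\,dt\le\lambda\int_0^sU\,dt\qquad\text{for }U\ge0\text{ and }s\le T .
\end{equation}
For $\alpha\in\D'$, define
\[
f^{\alpha,\pm}(t,V_t)=\begin{cases}-\Theta U(t)+\varepsilon\,(\Theta U(t))^\pm&\text{if }a(t)=\alpha,\\ \lambda&\text{otherwise.}\end{cases}
\]
We have $|f^{\alpha,\pm}(V)-f^{\alpha,\pm}(V')|\le\kappa\lambda\,\alpha*|U-U'|$. So this is a $(K,\kappa)$-family, with $\varphi=\kappa$, as soon as $\lambda\le K$. By \eqref{Theta}, every scenario satisfies
\begin{equation}\label{small}
\|f^\pi(V)-f^\pi(V')\|_{\mathcal L}\le2\sqrt{\lambda T}\,\|V-V'\| .
\end{equation}
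Assume $16\lambda T\,\#\D'\le1$. Then the map that sends $V$ to the integrand in the martingale representation of $\psi(\tau)+\int_0^\tau f^\pi(V)\,dt$ is a contraction. Hence \eqref{bsde} is uniquely solvable for every $\psi\in\mathcal S^2$.

Let $N_B(t)=\int_0^t\one_B\,dN$. Let $k$ be the continuous function equal to $1$ on $[0,t^*]$ and affine on $[t^*,T]$, with $k(T)=-1$. We take
\[
\psi(t)=k(t)N_B(t)+\lambda\int_0^t(\ell-\one_B)\,ds .
\]
Thus $\psi(t^*)=N_B(T)$ and $\psi(T)=-N_B(T)$. Put $V^0=(0,\one_B)$.

\emph{Step 2: the lower value.} By \eqref{Theta}, the generator $g(V)=-\Theta U$ is tame for the set $\D'$, with $\lambda$ in place of $K$ and with $\gamma=1$. The smallness condition of Subsection 2.3 holds because $\lambda T\,\#\D'<1$. Moreover,
\[
\Xi_t^g(0,V^0)=N_B(t)+\lambda\int_0^t(\ell-\one_B)\,ds\ge\psi(t).
\]
Given $\tau$, Theorem \ref{exist} provides $(x,V)$ with $\Xi^g_\tau(x,V)=\psi(\tau)$ and $V=0$ after $\tau$. By \eqref{comp0}, $x\le0$. Let $\pi(t)=(a(t),+)$ if $\Theta U(t)\le0$, and $\pi(t)=(a(t),-)$ otherwise. Then $f^\pi(V)=g(V)$, so $X^{\pi,\tau}(0)=x$. Hence $\underline v\le0$.

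\emph{Step 3: the upper value.} Fix $\pi$. Let $x_\pm$ and $V_\pm$ be the initial values and the controls in \eqref{bsde} for $\tau_+=t^*$ and $\tau_-=T$. The process $V_\pm\mp V^0$ is the integrand in the representation of $\int_0^{\tau_\pm}f^\pi(V_\pm)\,dt$. Since $|f^\pi(\pm V^0)|\le\lambda$, \eqref{small} gives
\[
\|V_\pm\mp V^0\|\le\lambda T+\tfrac12\|V_\pm\mp V^0\|,
\]
so $\|V_\pm\mp V^0\|\le2\lambda T$. Taking expectations in \eqref{bsde} and using \eqref{small} again,
\[
x_\pm\ge\pm\lambda|B|+\E\int_0^{\tau_\pm}f^\pi(\pm V^0)\,dt-4(\lambda T)^{3/2}.
\]
At each time, $f^\pi(V^0)+f^\pi(-V^0)$ equals $\varepsilon\lambda\ell$ or $2\lambda$, so it is at least $\varepsilon\lambda\ell$. Also $f^\pi(-V^0)\ge0$ after $t^*$. Adding the two inequalities, we get
\[
\max(x_+,x_-)\ge\tfrac12\varepsilon\lambda|B|-4(\lambda T)^{3/2}.
\]
The right side does not depend on $\pi$, and it is positive for small $\lambda$.
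\end{proof}

\begin{remark}
If $\D$ contains two distinct measures $\alpha$ and $\alpha'$, there is a continuous $h\ge0$ with compact support such that $\alpha*h\ne\alpha'*h$. Both functions have integral $\|h\|_1$, so $\Gamma>1$. Thus, under the usual condition $\kappa=1$, Theorem \ref{jump} applies as soon as the delay is ambiguous at all.
\end{remark}

\begin{corollary}\label{iff}
Fix $\D$ and $\kappa\in[0,1]$. The following assertions are equivalent.
\begin{itemize}
\item[(i)] There is $K>0$ such that the conclusion of Theorem \ref{value} holds for every jump measure $m$, every $(K,\kappa)$-family and every $\psi\in\mathcal S^2$.
\item[(ii)] $M$ is of weak type $(1,1)$ and $\kappa\Gamma\le1$.
\end{itemize}
In that case, the supremum $K^*$ of the admissible constants in (i) satisfies $\Lambda^{-2}\le K^*\le10\Lambda^{-2}$, where $0^{-2}=\infty$. If $\D$ is regular, then $K^*=\Lambda^{-2}$.
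\end{corollary}

\begin{proof}
Combine Proposition \ref{weak} with Theorems \ref{fail}, \ref{value} and \ref{jump}. Note that a $(K,0)$-family is also a $(K,\kappa)$-family.
\end{proof}

\section{Unknown windows, sampling dates and lags}

Let $\mu_n$ be the uniform probability measure on $\{0,r/n,\dots,(n-1)r/n\}$. We consider four sets of delay measures:
\begin{itemize}
\item $\D_{\rm win}$, the uniform measures on the intervals $[0,qr]$, for rational $q\in(0,1]$;
\item $\D_2=\{\mu_n:n=2^a,\ a\ge0\}$;
\item $\D_{2,3}=\{\mu_n:n=2^a3^b,\ a,b\ge0\}$;
\item $\D_{\rm lag}$, the Dirac masses at the points $qr$, for rational $q\in[0,1]$.
\end{itemize}
Their maximal operators are classical. We give the proofs because we need statements for functions with small support.

\begin{proposition}\label{examples}
The sets $\D_{\rm win}$ and $\D_2$ are regular, with $\Lambda=2\sqrt r$ and $\Gamma=\infty$. The sets $\D_{2,3}$ and $\D_{\rm lag}$ are sweeping. A set of $n$ distinct Dirac masses has $\Lambda=0$ and $\Gamma=n$.
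\end{proposition}

\begin{proof}
A dilation of time by $r$ multiplies $\Lambda$ by $\sqrt r$ and preserves the other properties. So we may assume $r=1$.

\emph{Lags.} For $\D_{\rm lag}$ and $h=2\cdot\one_{[0,\eta/2]}$, we have $Mh=2$ on $(0,1)$. For $n$ Dirac masses, $\Lambda=0$ by \eqref{zero}. Also $\|Mh\|_1\le n\|h\|_1$, with equality when the support of $h$ is short enough.

\emph{Windows.} By F.~Riesz's theorem \cite{Ri}, the one-sided Hardy--Littlewood maximal operator is of weak type $(1,1)$ with constant $1$. So \eqref{kol} gives $\Lambda_\eta\le2\sqrt{1+\eta}$. Conversely, every $z$ supported in $[0,\eta]$ satisfies $M(z^2)(t)\ge\|z\|_2^2/t$ for $\eta\le t\le1$. Hence $G(z)\ge2(1-\sqrt\eta)\|z\|_2$ and $\Gamma\ge\log(1/\eta)$. This proves the three claims about $\D_{\rm win}$.

\emph{Riemann sums.} For a $1$-periodic function $g\ge0$, let $R_ng=\mu_n*g$. Let $h\ge0$ be supported in $[0,\eta]$, with $\eta<1$, and let $\tilde h$ be its periodic extension. Then $\mu_n*h\le R_n\tilde h$, with equality on $[\eta,1)$.

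Now take $h(t)=g(2^kt)\one_{[0,s)}(t)$, where $s<1$ is a multiple of $2^{-k}$. Then $R_{2^k}\tilde h(t)=s\,g(2^kt)$, and so $R_{2^kn}\tilde h(t)=s\,(R_ng)(2^kt)$. For $\D=\D_2$ or $\D_{2,3}$, put $g^*=\sup_{\mu_n\in\D}R_ng$. Both index sets are stable under doubling, so
\begin{equation}\label{local}
Mh(t)\ge s\,g^*(2^kt),\qquad s\le t<1 .
\end{equation}

\emph{Powers of $2$.} As in Jessen's theorem \cite{Je,DP}, the operators $R_{2^a}$ are conditional expectations on the circle with respect to decreasing $\sigma$-fields. By Doob's inequality, their supremum is of weak type $(1,1)$ with constant $1$. Kolmogorov's inequality on $[0,1]$ and on $[1,1+\eta]$ gives $\Lambda_\eta\le2+2\sqrt\eta$.

For the lower bound, let $g=\prod_{j=1}^l(1+u\rho_j)$, where $0<u<1$ and the $\rho_j$ are the Rademacher functions. Then $\int_0^1g=1$ and $R_{2^a}g=\prod_{a<j\le l}(1+u\rho_j)$. So $g^*$ has the law of $\max_{0\le i\le l}\Pi_i$, where $\Pi_i=\prod_{j\le i}(1+u\rho_j)$. The martingale $\Pi$ starts at $1$ and tends to $0$, and it overshoots any level by a factor at most $1+u$. By optional stopping, $\sup_i\Pi_i$ exceeds $y\ge1$ with probability at least $1/((1+u)y)$. Hence
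\[
\lim_{l\to\infty}\int_0^1\sqrt{g^*}\ge1+\frac1{1+u},\qquad\lim_{l\to\infty}\int_0^1g^*=\infty .
\]
The second limit and \eqref{local} give $\Gamma=\infty$.

Let $\eta$ be a negative power of $2$, let $2^{-k}\le\eta$, and put $z(t)^2=\eta^{-1}g(2^kt)\one_{[0,\eta)}(t)$. Then $\|z\|_2=1$. For all multiples $s\le\eta$ of $2^{-k}$ we have $\|z\one_{[0,s]}\|_2^2=s/\eta$, and \eqref{local} gives
\[
G(z\one_{[0,s]})\ge(1-\eta)\,\|z\one_{[0,s]}\|_2\int_0^1\sqrt{g^*}.
\]
Given $c<2$, choose $u$, $l$ and $\eta$ so that $(1-\eta)\int_0^1\sqrt{g^*}>c$. Both sides are nondecreasing in $s$. So, given $\varepsilon>0$, the inequality required for regularity holds once $k$ is large. Thus $\Lambda=2$ and $\D_2$ is regular.

\emph{The integers $2^a3^b$.} Let $Q=3^l$. Let $\Phi$ be the number of distinct fractions $i/n\in[0,1)$ with $n=2^a3^b\le Q$. For each $b\le l$, one such $n$ lies in $(Q/2,Q]$, and at least $n/3$ reduced fractions have denominator $n$. So $\Phi\ge(l+1)Q/6$.

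For small $u>0$, the periodic extension $g_0$ of $2Q\one_{[0,u)}$ satisfies $g_0^*\ge2$ on a subset of the circle of measure $\Phi u\le1$. Add up $\lceil1/(\Phi u)\rceil$ independent uniform rotations of $g_0$. As in Proposition \ref{weak}, some realization $g$ satisfies
\[
|\{g^*\ge2\}\cap[0,1)|\ge\tfrac12,\qquad\int_0^1g\le\frac{4Q}\Phi\le\frac{24}{l+1}.
\]
The function $h(t)=2^kg(2^kt)\one_{[0,2^{-k})}(t)$ has integral at most $24/(l+1)$. By \eqref{local}, $|\{Mh>1\}|\ge(1-2^{-k})/2$. Since $k$ and $l$ are arbitrary, $\D_{2,3}$ is sweeping with $\beta=1/4$.
\end{proof}

\begin{corollary}
Let $T>r$ be arbitrary.
\begin{itemize}
\item[(i)] Let $\D=\D_{\rm win}$ or $\D_2$. If $\kappa=0$ and $4Kr<1$, the conclusion of Theorem \ref{value} holds. If $4Kr>1$, the reflected BSDE can have a continuum of solutions. For all $\kappa>0$ and $K>0$, there is a game with jumps and without a value.
\item[(ii)] Let $\D=\D_{2,3}$ or $\D_{\rm lag}$. For every $K>0$, there is a Brownian game with bounded continuous payoff and without a value.
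\item[(iii)] Let $\D$ consist of $n$ Dirac masses. If $\kappa\le1/n$, the conclusion of Theorem \ref{value} holds for every $K$. If $\kappa>1/n$, then for every $K>0$ there is a game with jumps and without a value.
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorems \ref{fail}, \ref{value}, \ref{hat} and \ref{jump} with the constants of Proposition \ref{examples}.
\end{proof}

In case (i), the envelope of \eqref{canon} does not satisfy \eqref{intro} for any constant and any delay measure, since that would force $\Gamma<\infty$. So the positive statement in (i) lies outside the assumptions of \cite{TA}.

\begin{remark}
Three questions are not settled here. We do not treat the critical case $K\Lambda^2=1$. We do not know the best constant that can replace $10$ for sets that are not regular. Finally, the weak type inequality is necessary for the characterization by a reflected BSDE, but we do not know whether it is necessary for the mere existence of a value: Theorem \ref{hat} uses the stronger sweeping property.
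\end{remark}

\begin{thebibliography}{99}
\bibitem{ARR} N. Agram, J. Rems, E. Rosazza Gianin, Risk measures under paired-ambiguity: a deep learning reflected BSDE framework, arXiv:2609.23768 (2026).
\bibitem{ADEH} P. Artzner, F. Delbaen, J.-M. Eber, D. Heath, Coherent measures of risk, \emph{Math. Finance} 9 (1999), 203--228.
\bibitem{BKY} E. Bayraktar, I. Karatzas, S. Yao, Optimal stopping for dynamic convex risk measures, \emph{Illinois J. Math.} 54 (2010), 1025--1067.
\bibitem{Br} L. Breiman, First exit times from a square root boundary, \emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, Vol. II, Part 2 (1967), 9--16.
\bibitem{CN} P. Cheridito, K. Nam, BSE's, BSDE's and fixed-point problems, \emph{Ann. Probab.} 45 (2017), 3795--3828.
\bibitem{DI1} \L. Delong, P. Imkeller, Backward stochastic differential equations with time delayed generators: results and counterexamples, \emph{Ann. Appl. Probab.} 20 (2010), 1512--1536.
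\bibitem{DI2} \L. Delong, P. Imkeller, On Malliavin's differentiability of BSDEs with time delayed generators driven by Brownian motions and Poisson random measures, \emph{Stochastic Process. Appl.} 120 (2010), 1748--1775.
\bibitem{DP} L. E. Dubins, J. Pitman, A pointwise ergodic theorem for the group of rational rotations, \emph{Trans. Amer. Math. Soc.} 251 (1979), 299--308.
\bibitem{Je} B. Jessen, On the approximation of Lebesgue integrals by Riemann sums, \emph{Ann. of Math.} 35 (1934), 248--251.
\bibitem{LT} P. Luo, L. Tangpi, BSDEs on finite and infinite horizon with time-delayed generators, arXiv:1509.01991 (2015).
\bibitem{Pe} M. Perninge, A nonlinear Snell envelope representation for path-dependent controller-stopper games, arXiv:2606.10494 (2026).
\bibitem{QS} M.-C. Quenez, A. Sulem, Reflected BSDEs and robust optimal stopping for dynamic risk measures with jumps, \emph{Stochastic Process. Appl.} 124 (2014), 3031--3054. Section numbers refer to arXiv:1212.6744.
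\bibitem{Ri} F. Riesz, Sur un th\'eor\`eme de maximum de MM. Hardy et Littlewood, \emph{J. London Math. Soc.} 7 (1932), 10--13.
\bibitem{RG} E. Rosazza Gianin, Risk measures via $g$-expectations, \emph{Insurance Math. Econom.} 39 (2006), 19--34.
\bibitem{Ru} W. Rudin, An arithmetic property of Riemann sums, \emph{Proc. Amer. Math. Soc.} 15 (1964), 321--324.
\bibitem{Sa} S. Sawyer, Maximal inequalities of weak type, \emph{Ann. of Math.} 84 (1966), 157--174.
\bibitem{Sh} L. A. Shepp, A first passage problem for the Wiener process, \emph{Ann. Math. Statist.} 38 (1967), 1912--1914.
\bibitem{St} E. M. Stein, On limits of sequences of operators, \emph{Ann. of Math.} 74 (1961), 140--170.
\bibitem{Ts} B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, \emph{Theory Probab. Appl.} 20 (1975), 416--418.
\bibitem{TA} N. Tuo, A. Aman, Robust optimal problem for dynamic risk measures governed by BSDEs with jumps and delayed generator, arXiv:2110.02075 (2021).
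\bibitem{Yor} M. Yor, Tsirel'son's equation in discrete time, \emph{Probab. Theory Related Fields} 91 (1992), 135--152.
\bibitem{ZR} Q. Zhou, Y. Ren, Reflected backward stochastic differential equations with time delayed generators, \emph{Statist. Probab. Lett.} 82 (2012), 979--990.
\end{thebibliography}

\end{document}
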